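\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\bd}{\mathbf d}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Vor}{V_{\mathrm{or}}}

\title{The limits of the oracle property in outcome-adaptive variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome-adaptive methods remove instruments from the propensity score so as to estimate a treatment effect as precisely as an oracle who knows which covariates affect the outcome. We determine how much of this gain any method can guarantee. The covariates are Gaussian, the propensity score is logistic, and the outcome regression is an arbitrary bounded function of $k$ unknown covariates, with $k$ diverging. Outside a boundary case, we find the exact minimax asymptotic variance. It equals the oracle variance if and only if, for every $\varepsilon>0$, the propensity coefficients ranked between $k$ and $k^{2-\varepsilon}$ have a vanishing sum of squares. A polynomial-time estimator achieves the variance of adjusting for the covariates whose coefficients exceed $1/k$. Under planted clique conjectures, this is essentially the best possible in polynomial time once the sample size is a large power of $k$. It can exceed the minimax variance by an arbitrarily large factor.
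\end{abstract}

\section{Introduction}

Let $(X,A,Y)$ consist of $p$ baseline covariates, a binary treatment and an outcome, and suppose that $n$ independent copies are observed. Write $\mu_a(x)=E(Y\mid A=a,X=x)$. Without unmeasured confounding, the average treatment effect (ATE) is $\tau=E\{\mu_1(X)-\mu_0(X)\}$. The propensity score (PS) is $\pi(x)=G(\alpha^Tx)$, where $G(t)=1/(1+e^{-t})$. Let $\cA$ index the covariates on which $\mu_0$ or $\mu_1$ depends, that is, the confounders and the pure predictors of the outcome. Predictors of treatment outside $\cA$ are instruments. An oracle who knows $\cA$ can leave them out of inverse probability of treatment weighting (IPTW), and so go below the efficiency bound of Hahn (1998); see Hahn (2004) and Rotnitzky and Smucler (2020).

The outcome-adaptive lasso (OAL; Shortreed and Ertefaie, 2017) and its generalization GOAL (Bald\'e et al., 2023) were built to imitate this oracle. Bald\'e (2023) stated an oracle property for the GOAL coefficients at a fixed distribution, and examined by simulation the ATE in Gaussian designs where $|\cA|$ diverges. Guarantees that rely on correct selection are not uniform (Leeb and P\"otscher, 2005; Tang et al., 2023), unless one assumes that the error from selection is negligible (Waagepetersen et al., 2026). The usual uniformly valid procedures keep the instruments (Farrell, 2015). Moosavi et al.\ (2023) review this dilemma. For a sparse \emph{linear} outcome model, van de Geer (2019) showed that uniform validity can coexist with a variance below the usual bound, and proved efficiency in special cases. Collier et al.\ (2017) and Xie and Huang (2025) found the rates for linear functionals of a sparse Gaussian mean.

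In this paper, we find the smallest variance that can be guaranteed when all that is known about $\cA$ is $|\cA|\le k$. We assume no linearity or smoothness of the outcome regression, no minimal signal strength and no sparsity of $\alpha$. In general, the optimal weights are not those of an adjustment set. One expands the weights in Hermite polynomials, and can discard the interaction of $X_{j_1},\dots,X_{j_d}$ when, on the logarithmic scale,
\[
\prod_{i=1}^d\min(1,k\alpha_{j_i}^2)<\frac1k .
\]
In polynomial time we can discard it when a single factor is already below $1/k$, and we prove a conditional converse. To our knowledge, neither the minimax constant nor this gap was known.

\section{Statistical theory}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the $L^2$ norm of a function. Define the \emph{cost} of covariate $j$ and the \emph{profile} of $\alpha$ by
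\[
c_j(\alpha)=\max\Big\{0,\log_k\frac1{k\alpha_j^2}\Big\}\in[0,\infty],\qquad \nu_n=\sum_{j=1}^p\alpha_j^2\,\delta_{c_j(\alpha)} .
\]
Cost $0$ means $|\alpha_j|\ge k^{-1/2}$ and cost $1$ means $|\alpha_j|=1/k$. Let $\nu$ be the limit of $\nu_n$ and put $\Delta^2=\nu[0,\infty]$. Let $W$ be Gaussian white noise on $[0,\infty]$ with intensity $\nu$. Thus $W(I)\sim N(0,\nu(I))$ represents the part of $\alpha^TX$ with costs in $I$, and $\Pi=G(W[0,\infty])$ represents the PS.

A \emph{cell} is an interval of positive $\nu$-mass whose boundary in $[0,\infty]$ is $\nu$-null. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For disjoint cells $I_1,\dots,I_M$ and nonnegative integers $\bd=(d_1,\dots,d_M)$, consider the \emph{product}
\[
H_\bd=\prod_{l=1}^M h_{d_l}(U_l),\qquad U_l=W(I_l)/\nu(I_l)^{1/2}.
\]
It is \emph{light} if $\sum_l d_l\sup I_l<1$ (with $0\cdot\infty=0$), and \emph{heavy} if $\sum_ld_l\inf I_l>1$. Let $\cF$ and $\cR$ be the linear spans of all light and all heavy products. Likewise, let $\cF_\poly$ be spanned by the products with $\sup I_l<1$ whenever $d_l>0$, and $\cR_\poly$ by those with $\inf I_l>1$ for some $l$ with $d_l>0$. Our bound is
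\begin{equation}\label{V}
V=V(\cF)=2\sup_{f\in\cF,\ f\ne0}\frac{(Ef)^2}{E(\Pi f^2)} .
\end{equation}
For comparison, with independent standard normal $Z,Z'$, put
\[
v(t)=2E\Big[1\big/E\{G(\sqrt t\,Z+\sqrt{\Delta^2-t}\,Z')\mid Z\}\Big],\qquad 0\le t\le\Delta^2 .
\]
By Jensen's inequality, $v$ increases strictly from $4$ to $2+2e^{\Delta^2/2}$. When $E(Y^2\mid A,X)\le1$ and $\|\alpha_\cA\|^2\to t$, the number $v(t)$ is the largest asymptotic variance of IPTW with the oracle score $E(\pi\mid X_\cA)$. Let $t_0$ be the limit of the sum of the $k$ largest $\alpha_j^2$, and set
\[
\Vor=v(t_0),\qquad V_\poly=v(\nu[0,1)).
\]
So $\Vor$ is the oracle's variance at the least favorable $\cA$, while $v(\Delta^2)$ is Hahn's bound.

Let $\mathcal P_n$ contain all laws that satisfy (C.1) and (C.2) below with the given $\alpha$. For an estimator $\hat\tau$, put $C_n(x)=\inf_{P\in\mathcal P_n}P(\sqrt n|\hat\tau-\tau|\le x)$. We say that $\hat\tau$ \emph{attains} $V'$ if $\liminf_n C_n(x)\ge P\{|N(0,V')|\le x\}$ for all $x>0$. We say that $V'$ is a \emph{lower bound} for $\hat\tau$ if $\limsup_n C_n(x)\le P\{|N(0,V')|\le x\}$ for all $x>0$. Matching statements of these two kinds determine the shortest uniformly valid fixed-length confidence interval at every level.

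\begin{thm}\label{main}
Let $L$ and $\kappa>0$ be constants, let $p$, $k$ and $\alpha$ depend on $n$, and suppose that:
\begin{enumerate}[(C.1)]
\item $X\sim N(0,I_p)$ and $P(A=1\mid X)=G(\alpha^TX)$, with $\|\alpha\|\le L$.
\item $|\cA|\le k$, $E(Y^2\mid A,X)\le1$ and $E(e^{|Y|}\mid A,X)\le4$.
\item $n^\kappa\le k\le p\le n^{1/2-\kappa}$.
\item $\nu_n\to\nu$ weakly on $[0,\infty]$, the limit $t_0$ exists, and $\nu^{\otimes d}\{c_1+\dots+c_d=1\}=0$ for all $d\ge1$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item Lower bound: $V$ is a lower bound for every estimator, even one that uses $\alpha$.
\item Attainment: for each $\delta>0$, an outcome-adaptive IPTW estimator attains $V+\delta$.
\item Polynomial time: for each $\delta>0$, a polynomial-time estimator attains $V_\poly+\delta$.
\item Oracle property: $V=\Vor$ if and only if $t_0=\nu[0,1)$. If $\nu(0,1)=0$, then $V=V_\poly$. If $\nu(0,1)>0$, then $\Vor<V<V_\poly$.
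\end{enumerate}
The estimators in parts 2 and 3 use $k$, $\nu$ and $\delta$, but not $\alpha$ or $\cA$.
\end{thm}

The limits in (C.4) always exist along a subsequence. Its last requirement excludes a boundary case, and holds for instance if $\nu$ has no atom in $(0,1]$. At most $L^2k^{1+c}$ covariates have cost at most $c$, and all others have $\alpha_j^2<k^{-1-c}$. It follows that $t_0\le\nu\{0\}$. It also follows that $t_0=\nu[0,1)$ exactly when, for every $\varepsilon>0$, the coefficients ranked between $k$ and $k^{2-\varepsilon}$ have a vanishing sum of squares.

\textbf{Proof of Theorem \ref{main}.}
Several ingredients have known origins. Sparse priors with a second moment calculation, and thresholding, are used for linear functionals by Collier et al.\ (2017) and Xie and Huang (2025); their transition at $k^2$ coordinates corresponds to our products of degree one. The search over subsets is related to the scan test of Butucea and Ingster (2013). The projection in Lemma \ref{ipw} is the familiar effect of estimating the PS (Robins et al., 1994), which Su et al.\ (2023) study in growing dimension.

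Constants $C$ do not depend on $n$ or on the outcome law, and \emph{negligible} means smaller than every power of $1/n$. We often use hypercontractivity (Janson, 1997, Chapters 5 and 6): a polynomial $g$ of degree at most $D$ in Gaussian variables satisfies
\begin{equation}\label{hyp}
\|g\|_{L^q}\le(q-1)^{D/2}\|g\|\quad(q\ge2),\qquad P(|g|>t\|g\|)\le C\exp(-t^{2/D}/C).
\end{equation}

We begin by transferring products to $\mathbb R^p$. By the addition formula for Hermite polynomials, splitting a cell turns a product of any of our four types into a combination of products of the same type and degree. So finitely many products can always be written over common cells. In particular, $\cF\perp\cR$ and $\cF_\poly\perp\cR_\poly$.

For $f=\sum_\bd\gamma_\bd H_\bd$ and vectors $w=(w_1,\dots,w_M)$ supported on disjoint sets $B_1,\dots,B_M$, define
\[
f[w](x)=\sum_\bd\gamma_\bd\prod_l\|w_l\|^{d_l}\,h_{d_l}(w_l^Tx/\|w_l\|),
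\]
extended by continuity to $w_l=0$. Standard normal variables with correlation $\rho$ satisfy $E\{h_d(Z)\mid Z'\}=\rho^dh_d(Z')$. Hence, if $w'$ is supported on the same sets and $w_S$ denotes restriction to the coordinates in $S$,
\begin{equation}\label{mehler}
Ef[w]=Ef,\qquad \langle f[w],f[w']\rangle=\sum_\bd\gamma_\bd^2\prod_l(w_l^Tw_l')^{d_l},\qquad E(f[w]\mid X_S)=f[w_S].
\end{equation}

Let $\|\tilde\alpha-\alpha\|\to0$; the choice $\tilde\alpha=\alpha$ is allowed. The profile of $\tilde\alpha$ also tends to $\nu$. Indeed, coordinates with $|\tilde\alpha_j-\alpha_j|>|\alpha_j|/2$ carry mass at most $9\|\tilde\alpha-\alpha\|^2$ in either profile, and the other costs move by at most $\log_k4$. Define the \emph{blocks} and \emph{directions} of $\tilde\alpha$ by $B_l=\{j:c_j(\tilde\alpha)\in I_l\}$ and $u_l=\tilde\alpha_{B_l}/\|\tilde\alpha_{B_l}\|$. Then $\|\tilde\alpha_{B_l}\|^2\to\nu(I_l)$, and the covariance of the Gaussian vector $(\alpha^TX,u_1^TX,\dots,u_M^TX)$ tends to that of $(W[0,\infty],U_1,\dots,U_M)$. Therefore
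\begin{equation}\label{conv}
E(\pi f[u]^2)\to E(\Pi f^2),\qquad E(f[u]^2/\pi)\to E(f^2/\Pi).
\end{equation}

\medskip
\emph{First, we prove the lower bound.} Here $u$ denotes the directions of $\alpha$. The plan is to imitate the regression function $f[u]$, which involves too many covariates, by a random function of few covariates.

Put $A^*=2A-1$ and $\sigma_n^2=1-n^{-1/4}$. Let $Q_g$ be the law of the sample when (C.1) holds and
\[
Y=n^{-1/2}A^*g(A^*X)+\epsilon,\qquad \epsilon\sim N(0,\sigma_n^2)\text{ independent of }(X,A).
\]
The vector $A^*X$ has density $2\pi$ with respect to $N(0,I_p)$. So, by Pinsker's inequality, the total variation distance between $Q_g$ and $Q_{g'}$ is at most $C\|g-g'\|$.

A \emph{sparse substitute} for $f$ is a random polynomial $g$ of bounded degree with the following property, for some $\varepsilon>0$. With probability tending to one, $g$ involves at most $k^{1-\varepsilon}$ covariates, has Gaussian mean $Ef$, and has $\|g\|\le Cn^{1/4}$.

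\begin{lem}\label{lam}
Let $f$ be a combination of products with $Ef\ne0$, and let $\hat\tau$ be an estimator. Suppose that for every real $h$ there is a sparse substitute $g$ for $hf$ such that, for each fixed interval, the probability that $\sqrt n\hat\tau$ lies in it differs by $o(1)$ between $Q_{hf[u]}$ and the mixture of the $Q_g$. Then $V_f=2(Ef)^2/E(\Pi f^2)$ is a lower bound for $\hat\tau$.
\end{lem}

\begin{proof}
Let $\bar g$ be $g$ clipped at $\pm n^{3/8}$. On the event in the definition, $\|\bar g-g\|$ is negligible by \eqref{hyp}. For large $n$, the law $Q_{\bar g}$ then satisfies (C.2), and its ATE has $\sqrt n\tau=2hEf+o(1)$. Thus, for $x'>x$ and every $h$,
\[
C_n(x)\le Q_{hf[u]}(|\sqrt n\hat\tau-2hEf|\le x')+o(1).
\]
Given the $(X_i,A_i)$, the family $Q_{hf[u]}$ is a Gaussian shift in $h$. Its information tends in probability to $2E(\Pi f^2)$, by \eqref{conv} and Chebyshev's inequality. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
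\[
\sup_{H\text{ finite}}\liminf_n\max_{h\in H}Q_{hf[u]}(|\sqrt n\hat\tau-2hEf|>x')\ge P\{|N(0,V_f)|>x'\}.
\]
Let $x'\downarrow x$.
\end{proof}

Part 1 follows from Lemma \ref{lam} and the next lemma, by taking the supremum over $f\in\cF$.

\begin{lem}\label{mimic}
Every $f\in\cF$ has a sparse substitute $g$ for which the mixture of the $Q_g$ is within $o(1)$ of $Q_{f[u]}$ in total variation.
\end{lem}

\begin{proof}
Discard the cells that $f$ does not use and put $s_l=\sup I_l$. Choose $\varepsilon>0$ with
\begin{equation}\label{slack}
\sum_ld_l(s_l+2\varepsilon)\le1-\varepsilon\qquad\text{whenever }\gamma_\bd\ne0 .
\end{equation}
For $j\in B_l$ we have $u_{lj}^2\ge L^{-2}k^{-1-s_l}$. Let $\xi_j$ be independent Bernoulli variables with means $q_j=\min(1,k^{1-\varepsilon}u_{lj}^2)$. Put $w_{lj}=u_{lj}\xi_j/q_j$ and $g=f[w]$. The vector $w_l$ has at most $k^{1-\varepsilon}$ nonzero entries on average, and $E\|w_l\|^2\le Ck^{s_l+\varepsilon}$. Let $\Omega$ be the event that each $w_l$ has at most $k^{1-\varepsilon/2}$ nonzero entries and $\|w_l\|^2\le k^{s_l+2\varepsilon}$. By Markov's inequality, $P(\Omega)\to1$. On $\Omega$, \eqref{mehler} and \eqref{slack} give $\|g\|^2\le Ck$. So $g$ is a sparse substitute.

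Let $w'$ be an independent copy of $w$. The overlaps $R_l=w_l^Tw_l'=\sum_{j\in B_l}u_{lj}^2\xi_j\xi_j'/q_j^2$ are independent and have mean one. Terms with $q_j=1$ are constant. The others are independent and lie in $[0,b_l]$, where $b_l=L^2k^{s_l-1+2\varepsilon}\to0$. Hence $\mathrm{var}(R_l)\le b_l$ and $E\exp(R_l/b_l)\le\exp\{(e-1)/b_l\}$. In particular,
\begin{equation}\label{tail}
E\big[\exp\{R_l/(10b_l)\}\,1(R_l>2)\big]\le\exp\{(e-1-1.8)/b_l\}\to0 .
\end{equation}
Suppose that $w$ and $w'$ both satisfy $\Omega$, so that $0\le R_l\le k^{s_l+2\varepsilon}$ for all $l$. A monomial $\prod_lR_l^{d_l}$ with $\gamma_\bd\ne0$ is bounded if none of its factors exceeds $2$. If it has a factor $R_l>2$, then \eqref{slack} bounds it by $R_lk^{1-s_l-3\varepsilon}=L^2k^{-\varepsilon}R_l/b_l$. Thus
\[
\langle f[w],f[w']\rangle\le C+Ck^{-\varepsilon}\sum_l(R_l/b_l)\,1(R_l>2).
\]
From now on, condition $w$ and $w'$ on $\Omega$. By \eqref{tail}, every fixed exponential moment of $\langle f[w],f[w']\rangle$ stays bounded. This inner product tends to $\|f\|^2$ in probability, because $R_l\to1$. So does $\langle f[w],f[u]\rangle$, because before conditioning $w_l^Tu_l$ has mean one and variance at most $k^{\varepsilon-1}$.

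Consider the experiment in which each unit reveals $X$, $n^{-1/2}\bar g(X)+\epsilon_1$ and $-n^{-1/2}\bar g(-X)+\epsilon_0$, with independent $N(0,\sigma_n^2)$ errors. A sample from $Q_{\bar g}$ can be generated from it. Let $\Lambda_g$ be its likelihood ratio against $g=0$. Uniformly over polynomials of bounded degree with $\|g\|^2,\|g'\|^2\le Ck$,
\[
E_0(\Lambda_g\Lambda_{g'})=\Big[E\exp\Big\{\frac{(\bar g\bar g')(X)+(\bar g\bar g')(-X)}{n\sigma_n^2}\Big\}\Big]^n=\exp\{2\langle g,g'\rangle/\sigma_n^2+o(1)\}.
\]
Indeed, the inner exponent is $O(n^{-1/4})$, its second moment is $O(k^2/n^2)$ by \eqref{hyp}, and $k^2/n\to0$.

Now expand $E_0(E_w\Lambda_{f[w]}-\Lambda_{f[u]})^2$. Both squares tend to $\exp(2\|f\|^2)$, the first by uniform integrability. By Fatou's lemma, the cross moment has lower limit at least $\exp(2\|f\|^2)$. The whole expression therefore tends to zero. Removing the clipping and the conditioning costs $o(1)$ in total variation.
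\end{proof}

\medskip
\emph{Next, we prove parts 2 and 3.} We need a dual form of \eqref{V} and a uniform expansion for IPTW.

\begin{lem}\label{dual}
We have $V=2\inf_{r\in\cR}E\{(1+r)^2/\Pi\}$ and $V_\poly=V(\cF_\poly)=2\inf_{r\in\cR_\poly}E\{(1+r)^2/\Pi\}$.
\end{lem}

\begin{proof}
For $f\in\cF$ and $r\in\cR$ we have $Ef=E\{(1+r)f\}$. The Cauchy--Schwarz inequality gives $V\le2E\{(1+r)^2/\Pi\}$.

Conversely, let $f^*$ be the projection of $1/\Pi$ on the closure of $\cF$ in $L^2(\Pi\,dP)$, and put $r^*=\Pi f^*-1$. Then $V=2E(\Pi f^{*2})=2E\{(1+r^*)^2/\Pi\}$. Also $r^*\in L^2(dP/\Pi)\subset L^2(P)$, and $E(r^*f)=0$ for $f\in\cF$. We must approximate $r^*$ in $L^2(dP/\Pi)$ by elements of $\cR$.

The $d$th Wiener chaos is isometric to the symmetric part of $L^2(\nu^{\otimes d})$, and products correspond to multiples of symmetrized indicators of boxes (Janson, 1997, Chapter 7). As the cells are refined, the boxes that are neither light nor heavy shrink to a subset of $\{c_1+\dots+c_d=1\}$, which is null by (C.4). So light and heavy products together span a dense subspace of each chaos. Consequently, each chaos component $r_d^*$ of $r^*$ is an $L^2$ limit of elements of $\cR$ of degree $d$.

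Let $O_t$, $0<t<1$, be the Ornstein--Uhlenbeck operator, which multiplies the $d$th chaos by $t^d$. Since $O_t(1/\Pi)=1+\exp\{-tW[0,\infty]+(1-t^2)\Delta^2/2\}\le C/\Pi$, Jensen's inequality and self-adjointness give
\[
E\{(O_tg)^2/\Pi\}\le E\{g^2\,O_t(1/\Pi)\}\le CE(g^2/\Pi).
\]
As $t\uparrow1$, we have $O_tg\to g$ in $L^2(dP/\Pi)$ for bounded $g$, and hence also for $g=r^*$. For fixed $t$, take $q>2$ with $t^2(q-1)<1$. By \eqref{hyp}, the series $O_tr^*=\sum_dt^dr_d^*$ converges in $L^q$, and its terms are $L^q$ limits of elements of $\cR$. As $1/\Pi$ has all moments, H\"older's inequality gives the required approximation.

The same argument applies to $\cF_\poly$ and $\cR_\poly$, with the null set $\{\max_ic_i=1\}$. Finally, put $\Pi_1=E(\Pi\mid W[0,1))$, so that $V_\poly=2E(1/\Pi_1)$. For $f\in\cF_\poly$,
\begin{equation}\label{gap}
2Ef-E(\Pi f^2)=V_\poly/2-E\{\Pi(f-1/\Pi_1)^2\}.
\end{equation}
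The supremum of the left side is $V(\cF_\poly)/2$. The space $\cF_\poly$ is dense among the square integrable functions of the white noise on $[0,1)$, and these include $1/\Pi_1$. Hence $V(\cF_\poly)=V_\poly$.
\end{proof}

Let $\Pn$ denote the sample average, $\hat\alpha$ the logistic maximum likelihood estimator, and $\hat\pi=G(\hat\alpha^TX)$. For a polynomial $g$ of degree at most a fixed $D\ge1$, define
\[
\hat I(g)=\Pn\{A\,g^\flat(X)\,Y/\hat\pi\},\qquad g^\flat=g\,1(|g|\le\|g\|\log^Dn).
\]

\begin{lem}\label{ipw}
Let $\mathcal G$ be a nonrandom family of at most $2^p$ such polynomials. Uniformly over $g\in\mathcal G$ and over $\mathcal P_n$,
\[
\hat I(g)-E(g\mu_1)=\Pn\psi_g+\|g\|\,o_p(n^{-1/2}).
\]
Here $\psi_g$ is the residual of a variable $\zeta_g$, with $|\zeta_g|\le A|gY|/\pi$, after projection on the constants and the score $\dot\ell=X(A-\pi)$. It is sub-Gaussian with constant $n^{o(1)}\|g\|$. Hence, with probability tending to one,
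\begin{equation}\label{unif}
|\hat I(g)-E(g\mu_1)|\le n^{o(1)}\|g\|\{\log(e|\mathcal G|)/n\}^{1/2}\qquad\text{for all }g\in\mathcal G.
\end{equation}
\end{lem}

\begin{proof}
The Fisher information $\mathbf F=E(\dot\ell\dot\ell^T)$ has eigenvalues bounded away from zero and infinity, and $\|\Pn\dot\ell\|=O_p(\sqrt{p/n})$. We use two standard bounds (Vershynin, 2018, Sections 4.7 and 8.7). Covariance concentration for sub-Gaussian vectors gives $\|\Pn\{\pi(1-\pi)XX^T\}-\mathbf F\|=O_p(\sqrt{p/n})$. Chevet's inequality gives $E\sup_{\|z\|=1}\{\sum_i(z^TX_i)^4\}^{1/4}\le C(n^{1/4}+p^{1/2})$, so that $\sup_{\|z\|=1}\Pn(z^TX)^4=O_p(1)$.

As $G''$ is bounded, the average score at $\alpha+z$ is therefore $\Pn\dot\ell-\mathbf Fz+O_p(\|z\|\sqrt{p/n}+\|z\|^2)$, uniformly in $z$. By concavity of the log-likelihood, $z=\hat\alpha-\alpha$ satisfies
\[
\|z\|=O_p(\sqrt{p/n}),\qquad z=\mathbf F^{-1}\Pn\dot\ell+O_p(p/n),\qquad \max_i|z^TX_i|=O_p(p/\sqrt n)=o_p(1).
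\]
Scale $g$ so that $\|g\|=1$, and let
\[
\zeta_g=(Ag^\flat Y/\pi)\,1(|Y|\le\log^2n,\ |\alpha^TX|\le\log^{3/4}n).
\]
The indicator vanishes with negligible probability, so we may assume that it equals one for all units. We have $|\zeta_g|\le n^{o(1)}$, and $E\zeta_g-E(g\mu_1)$ is negligible by \eqref{hyp} and the Cauchy--Schwarz inequality. From $1/\hat\pi=1+e^{-z^TX}(1-\pi)/\pi$ we obtain
\[
\hat I(g)=\Pn\zeta_g-z^T\Pn\{\zeta_g(1-\pi)X\}+O_p(n^{o(1)}p/n).
\]
The vector $\zeta_g(1-\pi)X=\zeta_g\dot\ell$ is sub-Gaussian with constant $n^{o(1)}$, and its mean $m_g$ has bounded norm. A union bound over $\mathcal G$ and a net of the sphere puts all its sample averages within $n^{o(1)}\sqrt{p/n}$ of their means. Since $p/n\le n^{-1/2-\kappa}$, the expansion follows with $\psi_g=\zeta_g-E\zeta_g-m_g^T\mathbf F^{-1}\dot\ell$. Another union bound gives \eqref{unif}.
\end{proof}

We now construct the estimators. Fit $\tilde\alpha$ by maximum likelihood on the first $\lceil n/\log n\rceil$ units. As in the last proof, $\|\tilde\alpha-\alpha\|\to0$ in probability. Condition on these units, let $u$ be the directions of $\tilde\alpha$, and compute $\hat I$ from the remaining $n(1-o(1))$ units.

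For part 2, use Lemma \ref{dual} to choose $r\in\cR$ with $2E\{(1+r)^2/\Pi\}<V+\delta$. For part 3, choose $r\in\cR_\poly$ with $2E\{(1+r)^2/\Pi\}<V_\poly+\delta$. As an estimator of $E\mu_1$, the statistic $\hat I(1+r[u])$ has the desired variance but has the bias $\beta=E(r[u]\mu_1)$. We show that $\beta$ can be estimated with error $o_p(n^{-1/2})$, without estimating $\mu_1$ or recovering $\cA$.

\emph{The case $r\in\cR$.} If $|S|\le2k$, then $\|(u_l)_S\|^2\le Ck^{-\inf I_l}$. This is trivial if $\inf I_l=0$, and otherwise holds because $\tilde\alpha_j^2\le k^{-1-\inf I_l}$ on $B_l$. All products in $r$ are heavy, so \eqref{mehler} gives $\|r[u_S]\|^2\le Ck^{-1-\varepsilon}$ for some $\varepsilon>0$. There are at most $(p+1)^{2k}$ such sets. With $T(S)=\hat I(r[u_S])$, it follows from \eqref{unif} and $k\ge n^\kappa$ that
\[
\eta:=\max_{|S|\le2k}|T(S)-E(r[u_S]\mu_1)|=o_p(n^{-1/2}).
\]
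Select
\[
\hat S\in\arg\min_{|S|\le k}\ \max_{|S'|\le k}|T(S\cup S')-T(S)|,\qquad \hat\beta=T(\hat S).
\]
By \eqref{mehler}, $E(r[u_S]\mu_1)=\beta$ whenever $S\supset\cA$. So the criterion is at most $2\eta$ at $S=\cA$, and hence also at $\hat S$. Taking $S'=\cA$ gives $|\hat\beta-\beta|\le2\eta+|T(\hat S\cup\cA)-\beta|\le3\eta$.

\emph{The case $r\in\cR_\poly$.} There is $\varepsilon>0$ such that each product in $r$ has an index $l$ with $d_l\ge1$ and $\inf I_l\ge1+4\varepsilon$. For this index, $\max_j|u_{lj}|\le Ck^{-1-2\varepsilon}$. Let $\varphi$ be $H_\bd[u]$ with $h_{d_l}$ replaced by $d_l^{-1/2}h_{d_l-1}$. The recursion $\sqrt d\,h_d(t)=th_{d-1}(t)-h_{d-1}'(t)$ gives
\[
H_\bd[u]=\sum_{j\in B_l}u_{lj}(x_j\varphi-\partial_j\varphi).
\]
Collecting terms over the products, we get $r[u]=\sum_{j=1}^pg_j$ with $\|g_j\|\le Ck^{-1-2\varepsilon}$. By Gaussian integration by parts, $g_j$ has mean zero given all covariates other than $X_j$. Hence $E(g_j\mu_1)=0$ for $j\notin\cA$. Put
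\[
\lambda=k^{-1-\varepsilon}n^{-1/2},\qquad \hat\beta=\sum_{j=1}^p\hat I(g_j)\,1\{|\hat I(g_j)|>\lambda\}.
\]
By \eqref{unif}, with probability tending to one, every $\hat I(g_j)$ is within $\lambda$ of $E(g_j\mu_1)$. Then only indices in $\cA$ are retained, and $|\hat\beta-\beta|\le2k\lambda=o(n^{-1/2})$. This computation takes polynomial time.

In both cases, set $\hat\tau_1=\hat I(1+r[u])-\hat\beta$. The map $(X,A)\mapsto(-X,1-A)$ preserves the law of $(X,A)$, the score and the fitted coefficients. Apply the same procedure to the transformed data to obtain $\hat\tau_0$, and put $\hat\tau=\hat\tau_1-\hat\tau_0$. By Lemma \ref{ipw}, $\hat\tau-\tau=\Pn\psi+o_p(n^{-1/2})$ uniformly over $\mathcal P_n$. Here $\psi$ is the projection residual of the difference of two variables $\zeta$, one supported on each treatment arm. Projection does not increase a second moment, so (C.2) and \eqref{conv} give
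\[
E\psi^2\le2E\{(1+r[u])^2/\pi\}\to2E\{(1+r)^2/\Pi\}.
\]
Since $E|\psi|^3\le n^{o(1)}$, the central limit theorem applies along any sequence of laws in $\mathcal P_n$ on which $E\psi^2$ converges. This proves parts 2 and 3.

\medskip
\emph{Finally, we prove part 4.} Note that $V/2$ is the supremum of $2Ef-E(\Pi f^2)$ over the $L^2(P)$ closure of $\cF$. A polynomial in $W\{0\}$ is the limit of the same polynomial in $W[0,c]$, which lies in $\cF$ for small continuity points $c$ of $\nu$. So the closure contains $f_0=1/E(\Pi\mid W\{0\})$. Together with $\cF\subset\cF_\poly$, this gives
\[
\Vor\le v(\nu\{0\})\le V\le V_\poly=v(\nu[0,1)).
\]
As $v$ is strictly increasing, all claims follow when $\nu(0,1)=0$.

Otherwise $t_0<\nu[0,1)$, and there is a cell $I$ with $0<\inf I\le\sup I<1$. The variable $W(I)$ belongs to $\cF$. By Gaussian integration by parts, the derivative of $2Ef-E(\Pi f^2)$ at $f_0$ in this direction is $-2\nu(I)E\{f_0\Pi(1-\Pi)\}\ne0$. Hence $V>v(\nu\{0\})\ge\Vor$.

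Suppose that $V=V_\poly$. By \eqref{gap}, $1/\Pi_1$ then lies in the $L^2(\Pi\,dP)$ closure of $\cF$. For heavy $r$, the functional $f\mapsto E(rf)$ is continuous in that space and vanishes on $\cF$, so $E(r/\Pi_1)=0$. Take $r=h_d(W(I)/\nu(I)^{1/2})$ with $d>1/\inf I$. Then $E(r/\Pi_1)$ is a positive multiple of the $d$th Hermite coefficient of $1/\Pi_1$, viewed as a function of $W[0,1)$. This function must therefore be a polynomial. But it is strictly decreasing on $\mathbb R$ and bounded below by one, a contradiction. The proof of Theorem \ref{main} is complete. \qed

\bigskip
The estimator in part 2 searches over subsets. To show that no fast method can match it, we use the following hypothesis.

\textbf{Hypothesis PC$_d$.} Consider a $d$-uniform hypergraph on $N$ vertices whose edges are present independently with probability $1/2$. Under the alternative, a clique is added on a uniformly random set of a given size at most $N^{1/2-\varepsilon}$, where $\varepsilon>0$ is fixed. For every polynomial-time test, the rejection probabilities under the null and the alternative differ by $o(1)$.

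For $d=2$ this is the planted clique conjecture (see Bresler and Jiang, 2023, Conjecture 1). For $d\ge3$ it is the vanishing-advantage form of the hypergraph conjecture discussed by Luo and Zhang (2020). Tests and estimators may use real arithmetic, uniform and Gaussian random numbers, and advice of polynomial length depending on the problem size; the advice in our reduction includes $\alpha$. Let $\cF_D$ be spanned by $\cF$ and the products in $\cF_\poly$ of degree at most $D$.

\begin{thm}\label{hard}
Suppose that (C.1)--(C.4) hold, that PC$_d$ holds for $2\le d\le D$, and that $n\ge k^{4D}$. Then $V(\cF_D)$ is a lower bound for every polynomial-time estimator, even one that uses $\alpha$. Moreover, $V(\cF_D)\uparrow V_\poly$ as $D\to\infty$.
\end{thm}

\textbf{Proof of Theorem \ref{hard}.}
The passage from bits to Gaussian variables is due to Ma and Wu (2015), and the use of a linear contraction followed by added noise comes from Brennan and Bresler (2020). The recentered tensor product extends a matrix construction of Bresler and Jiang (2023).

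The last claim follows from Lemma \ref{dual}, since $\bigcup_D\cF_D=\cF_\poly$. For the first, we verify the assumption of Lemma \ref{lam}. Any $f\in\cF_D$ is an element of $\cF$ plus finitely many multiples of products in $\cF_\poly$ with degrees between $2$ and $D$. We replace these terms by sparse substitutes one at a time. Again $u$ denotes the directions of $\alpha$.

Let $\mathcal J$ be the linear map that sends $w_1\otimes\dots\otimes w_d$ to the projection of $\prod_iw_i^Tx$ on the $d$th chaos. Its norm is at most $\sqrt{d!}$, and this projection involves only covariates in the supports of the $w_i$. The term to be replaced has the form $H=\gamma\,\mathcal J(v_1\otimes\dots\otimes v_d)$, where $\gamma$ is constant and each $v_i$ is one of the $u_l$. Fix $s<1$ larger than the supremum of each cell used. For large $n$, the union $B$ of the corresponding blocks has at most $m=\lceil k^{1+s}\rceil$ elements. Choose $\varepsilon>0$ with $(1+s)(1/2+3d\varepsilon)<1$, and put $k_0=\lfloor m^{1/2-\varepsilon}\rfloor$ and $q=m^{3d\varepsilon}$.

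First, take an instance of PC$_d$ with $dm$ vertices and clique size $dk_0$. Divide the vertices into $d$ groups of size $m$, and keep the edges with one vertex in each group. Under the alternative, the clique meets the groups in sets $K_i$ with $|K_i|/k_0\to1$ in probability. Let $\phi$ be the standard normal density and $b=1/(2\log m)$. Replace each edge by a draw from $\phi(t-b)$, and each non-edge by a draw from $2\phi(t)-\phi(t-b)$. Both functions are restricted to $|t|\le\log m$, where they are positive, and normalized. Up to $o(1)$ in total variation, this gives a tensor $\mathbf T$ of independent normal entries with unit variance. Its mean is zero under the null and $b\,1_{K_1}\otimes\dots\otimes1_{K_d}$ under the alternative.

Second, draw independent $|B|\times m$ matrices $\Gamma_1,\dots,\Gamma_d$ with independent entries. An entry in row $j$ of $\Gamma_i$ equals $v_{ij}/q_{ij}$ with probability $q_{ij}=\min\{1,q(v_{ij}^2+1/m)\}$, and zero otherwise. Thus $E\Gamma_i=v_i1^T$, which has norm $\sqrt m$, and a column has at most $2q$ nonzero entries on average. The centered entries have variance at most $1/q$ and absolute value at most $\sqrt m/q$. By the matrix Bernstein inequality (Vershynin, 2018, Section 5.4), $\|\Gamma_i-v_i1^T\|\le C\sqrt{m/q}\,\log m$ with probability tending to one. On this event,
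\[
\mathcal L=\frac{\gamma}{bk_0^d}\Big\{\bigotimes_{i=1}^d\Gamma_i-\bigotimes_{i=1}^d(v_i1^T)\Big\}\quad\text{satisfies}\quad\|\mathcal L\|\le\frac{Cm^{d/2}\log^2m}{k_0^d\sqrt q}\to0 .
\]

Third, draw $(X_i,A_i)$, $i\le n$, from (C.1). Let $\Psi$ map a tensor $\mathbf S$ on $B^d$ to the vector with entries $n^{-1/2}A_i^*\mathcal J(\mathbf S)(A_i^*X_i)$. Each $\mathcal J(\mathbf S)$ has the parity of $d$. So $\Psi^T\Psi$ is the empirical Gram matrix, at the $X_i$, of at most $m^d$ polynomials with bounded fourth moments. Its mean has norm at most $d!$. Its expected squared Frobenius distance from that mean is at most $Cm^{2d}/n\to0$. Hence $\|\Psi\mathcal L\|\to0$ in probability.

Draw the sum $g'$ of the other terms of the regression function, including those already replaced. When $\|\Psi\mathcal L\|\le\sigma_n$, generate the outcome vector as
\[
\big(n^{-1/2}A_i^*(g'+H)(A_i^*X_i)\big)_{i\le n}+\Psi\mathcal L\mathbf T+N\big(0,\ \sigma_n^2I_n-\Psi\mathcal L\mathcal L^T\Psi^T\big).
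\]
Since $n\le m^{1/\kappa}$, all three steps take time polynomial in $m$. Up to $o(1)$ in total variation, the sample is a mixture of the $Q_{g'+H}$ under the null. Under the alternative it is a mixture of the $Q_{g'+g+g''}$, where
\[
g=\gamma\,\mathcal J(w_1\otimes\dots\otimes w_d),\qquad w_i=\Gamma_i1_{K_i}/k_0,\qquad g''=\Big(1-\prod_{i=1}^d\frac{|K_i|}{k_0}\Big)H .
\]
As $\|g''\|\to0$ in probability, dropping $g''$ changes the law by $o(1)$.

Each $w_i$ has at most $2qk_0$ nonzero entries on average. So, with probability tending to one, $g$ involves at most $m^{1/2+3d\varepsilon}$ covariates, which is at most $k^{1-\varepsilon'}$ for some $\varepsilon'>0$. With probability tending to one we also have $\|w_i\|\le\|\Gamma_i\||K_i|^{1/2}/k_0\le k$, so $\|g\|\le Ck^d\le Cn^{1/4}$. Both $g$ and $H$ have mean zero. Thus $g$ is a sparse substitute for this term.

Checking whether $\sqrt n\hat\tau$ lies in a fixed interval is a polynomial-time test. By PC$_d$, replacing $H$ by $g$ changes the probability of that event by $o(1)$. After finitely many replacements, only the part in $\cF$ remains, and we replace it by Lemma \ref{mimic}. This is legitimate because adding the other, independently drawn, terms to the outcomes cannot increase total variation. The sum of the substitutes is a sparse substitute for $f$. The construction applies to every $hf$, so Lemma \ref{lam} completes the proof. \qed

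\bigskip
Both bounds extend to the equicorrelated covariates that Bald\'e (2023) used to study collinearity.

\begin{cor}
Let $X\sim N(0,(1-\rho)I_p+\rho11^T)$, with $\rho\in(0,1)$ fixed and known. Put $\theta=(\sqrt\rho\,1^T\alpha,\sqrt{1-\rho}\,\alpha)$, suppose that $\|\theta\|\le L$, and compute the profile from $\theta$. Keep the other conditions. Suppose also that $B=\{j:|\alpha_j|\ge(\log k)/k\}$ has $o(p)$ elements, as is automatic if $p\ge k^2$. Then parts 1--3 of Theorem \ref{main}, and Theorem \ref{hard}, remain true.
\end{cor}

\begin{proof}
Write $X_j=\sqrt\rho Z_0+\sqrt{1-\rho}Z_j$ with $Z\sim N(0,I_{p+1})$, so that $\alpha^TX=\theta^TZ$. For the upper bounds, draw $Z$ from its conditional law given $X$. Then $(Z,A,Y)$ satisfies (C.1) and (C.2) with $\theta$, $p+1$ and $k+1$.

For the lower bounds, give each $j\in B\cup\{0\}$ its own group of $b$ covariates outside $B$. Take the groups disjoint, with $b\to\infty$ and $b\le\log k$, and let $\bar X_j$ be the group average. Standardize $\bar X_0$ and the differences $X_j-\bar X_j$, $j\in B$, to obtain $Z_0'$ and $Z_j'$. These are independent standard normal variables, each a linear function of at most $b+1$ covariates. For unit vectors $u$ supported on $B\cup\{0\}$, we have $\|u^TZ'-u^TZ\|=O(b^{-1/2})$. For large $n$, all blocks used in the lower bounds lie in $B\cup\{0\}$.

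Now repeat those proofs with polynomials in $Z'$. The information limit in Lemma \ref{lam} is unchanged. The other steps use only that $Z'$ is standard normal and linear in $X$, and that $A$ can be generated from $X$. A sparse substitute involves at most $(b+1)k^{1-\varepsilon}\le k$ of the original covariates.
\end{proof}

\section{Numerical example}

We evaluate the bounds in two designs. The values come from the formulas above, not from simulation.

In the first design, $m=\lceil k^{1+c}\rceil$ covariates have $\alpha_j=\Delta/\sqrt m$ and the others have $\alpha_j=0$. Here $\Delta>0$, $c>0$, and $1/c$ is not an integer. At most $k$ of the $m$ predictors of treatment are confounders, and the rest are instruments. Then $\nu=\Delta^2\delta_c$ and $t_0=0$, and $\cF$ consists of the polynomials of degree at most $J=\lfloor1/c\rfloor$ in one standard normal variable $Z$. Therefore
\[
V=V^{(J)}:=2(\mathbf M_J^{-1})_{00},\qquad \mathbf M_J=\big(E\{G(\Delta Z)h_i(Z)h_j(Z)\}\big)_{0\le i,j\le J}.
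\]
Because $G-1/2$ is odd, $\mathbf M_J$ has diagonal entries $1/2$ and a zero $(0,2)$ entry. Denote its $(0,1)$ and $(1,2)$ entries by $e_1$ and $e_2$. We have $0<e_1\le E|Z|/2$. Also $\sqrt2e_2$ is the covariance of $Z\{G(\Delta Z)-1/2\}$ and $Z^2$, which is positive because both increase with $|Z|$. Table 1 lists the resulting variances.

\begin{table}[h]
\centering
\caption{Asymptotic variances for the ATE with $k^{1+c}$ equally strong predictors of treatment.}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Oracle $\Vor$ & Minimax $V$ & Polynomial time $V_\poly$ & All covariates\\
\midrule
$c>1$ & $4$ & $4$ & $4$ & $2+2e^{\Delta^2/2}$\\
$1/2<c<1$ & $4$ & $4/(1-4e_1^2)$ & $2+2e^{\Delta^2/2}$ & $2+2e^{\Delta^2/2}$\\
$1/3<c<1/2$ & $4$ & $4/\{1-4e_1^2/(1-4e_2^2)\}$ & $2+2e^{\Delta^2/2}$ & $2+2e^{\Delta^2/2}$\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the precision of a balanced randomized trial is attained uniformly and in polynomial time. In the second row, $V\le4/\{1-(E|Z|)^2\}<11.01$ however strong the instruments are, while $V_\poly$ is unbounded in $\Delta$. At $\Delta=3$ we have $V_\poly\approx182.0$, which corresponds to intervals more than four times as long as the minimax ones. The ordinary planted clique conjecture already gives a strict gap in this row: for $n\ge k^8$, Theorem \ref{hard} with $D=2$ yields the lower bound $V^{(2)}>V^{(1)}=V$.

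In the second design, the coefficients decay as $\alpha_j^2=\Delta^2/(j\log p)$, with $p=k^3$. Then $\nu$ is $\Delta^2/3$ times the sum of a unit mass at zero and Lebesgue measure on $(0,2)$, and $t_0=\Delta^2/3$. By Theorem \ref{main}, all four variances differ:
\[
\Vor=v(\Delta^2/3)<V<V_\poly=v(2\Delta^2/3)<v(\Delta^2).
\]

\section{Discussion}

We have determined what outcome-adaptive selection can guarantee for the ATE when the active set diverges. Instruments with coefficients polynomially smaller than $1/k$ can be removed at no first-order cost, however strong they are jointly. If predictors of treatment with cost in $(0,1)$ carry positive mass, no method attains the oracle variance uniformly; this covers OAL and GOAL under any tuning. Part of the oracle's gain can then still be recovered, by discarding the high-order interactions of those predictors. Theorem \ref{hard} indicates that this part is computationally out of reach.

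The results have several limits. Theorem \ref{main} is unconditional, but Theorem \ref{hard} rests on unproved hardness hypotheses, and it approaches $V_\poly$ only when $n$ is a large power of $k$. The estimators use the Gaussian law of the covariates, the bound $k$ and the limiting profile. They are built to identify the bounds, and we have not studied them in finite samples. We require $\alpha^TX$ to have bounded variance and $p\le n^{1/2-\kappa}$, so the exact simulation design of Bald\'e (2023) is not covered. The boundary case excluded by (C.4), and the bound under an unknown covariate law, remain open.

\section*{Data availability}
This work is theoretical and involves no data set.

\section*{References}

Bald\'e, I., 2023. The oracle property of the generalized outcome adaptive lasso. arXiv:2310.00250.

Bald\'e, I., Yang, Y. A., Lefebvre, G., 2023. Reader reaction to ``Outcome-adaptive lasso: Variable selection for causal inference'' by Shortreed and Ertefaie (2017). Biometrics 79, 514--520.

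Brennan, M., Bresler, G., 2020. Reducibility and statistical-computational gaps from secret leakage. Conference on Learning Theory.

Bresler, G., Jiang, T., 2023. Detection-recovery and detection-refutation gaps via reductions from planted clique. Conference on Learning Theory. arXiv:2306.17719.

Butucea, C., Ingster, Yu. I., 2013. Detection of a sparse submatrix of a high-dimensional noisy matrix. Bernoulli 19, 2652--2688.

Collier, O., Comminges, L., Tsybakov, A. B., 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. Annals of Statistics 45, 923--958.

Farrell, M. H., 2015. Robust inference on average treatment effects with possibly more covariates than observations. Journal of Econometrics 189, 1--23.

Hahn, J., 1998. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. Econometrica 66, 315--331.

Hahn, J., 2004. Functional restriction and efficiency in causal inference. Review of Economics and Statistics 86, 73--76.

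Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Leeb, H., P\"otscher, B. M., 2005. Model selection and inference: Facts and fiction. Econometric Theory 21, 21--59.

Luo, Y., Zhang, A. R., 2020. Open problem: Average-case hardness of hypergraphic planted clique detection. Conference on Learning Theory. arXiv:2009.05870.

Ma, Z., Wu, Y., 2015. Computational barriers in minimax submatrix detection. Annals of Statistics 43, 1089--1116.

Moosavi, N., H\"aggstr\"om, J., de Luna, X., 2023. The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. Statistical Science 38, 1--12.

Robins, J. M., Rotnitzky, A., Zhao, L. P., 1994. Estimation of regression coefficients when some regressors are not always observed. Journal of the American Statistical Association 89, 846--866.

Rotnitzky, A., Smucler, E., 2020. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. Journal of Machine Learning Research 21(188), 1--86.

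Shortreed, S. M., Ertefaie, A., 2017. Outcome-adaptive lasso: Variable selection for causal inference. Biometrics 73, 1111--1122.

Su, F., Mou, W., Ding, P., Wainwright, M. J., 2023. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Tang, D., Kong, D., Pan, W., Wang, L., 2023. Ultra-high dimensional variable selection for doubly robust causal inference. Biometrics 79, 903--914.

van de Geer, S., 2019. On the asymptotic variance of the debiased Lasso. Electronic Journal of Statistics 13, 2970--3008.

van der Vaart, A. W., Wellner, J. A., 1996. Weak Convergence and Empirical Processes. Springer.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Waagepetersen, A., Risom, A., Hansen, N. R., Lundborg, A. R., 2026. Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.

Xie, J., Huang, D., 2025. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

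\end{document}
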